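# Necessary and sufficient conditions for a hybrid gradient-projection method with step sizes up to 2/L in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Huang combined regularized gradient projection with Yamada's hybrid steepest descent method. Their scheme finds, among the constrained minimizers of a convex function with $L$-Lipschitz gradient, the solution of a Lipschitzian, strongly monotone variational inequality. We allow arbitrary step sizes in $(0,2/L]$ and determine exactly which parameter sequences give strong convergence on every such problem that has a minimizer. The steepest descent parameters must have a divergent sum, the scheme must converge on two explicit problems on the real line, and nothing else is needed. At the step size $2/L$, this criterion admits parameters for which the hybrid steepest descent method fails for general nonexpansive mappings. Assuming a divergent sum and negligible regularization, we also find the exact condition for each fixed objective that is not constant on the constraint set. The results are applied to the split feasibility problem.

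**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** gradient-projection algorithm; hybrid steepest descent method; strong convergence; necessary and sufficient conditions; variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathrm{Proj}_C$ is the metric projection onto $C$. A mapping $A:H\to H$ is called

- $k$-Lipschitzian if $\|Ax-Ay\|\le k\|x-y\|$ for all $x,y$, and nonexpansive if this holds with $k=1$;
- $\eta$-strongly monotone, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;
- $\upsilon$-inverse strongly monotone ($\upsilon$-ism), where $\upsilon>0$, if $\langle Ax-Ay,x-y\rangle\ge\upsilon\|Ax-Ay\|^2$ for all $x,y$;
- averaged if it is a strict convex combination of the identity $I$ and a nonexpansive mapping.

Let $f:H\to\mathbb R$ be convex and differentiable, with $L$-Lipschitzian gradient. We assume that the problem

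$$\min_{x\in C}f(x)\tag{1.1}$$

has a nonempty solution set $S$. A $k$-Lipschitzian, $\eta$-strongly monotone mapping $F:H\to H$ singles out one minimizer, namely the unique $x^*\in S$ with

$$\langle Fx^*,x^*-z\rangle\le0,\quad\forall z\in S.\tag{1.2}$$

Yamada [1] introduced the hybrid steepest descent method for variational inequalities over fixed point sets. It extends Halpern's iteration [2]. Xu and Kim proved the following version of his theorem.

**Theorem 1.1** [3] *Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$, and let $0<\mu<2\eta/k^2$. Suppose that $s_n\in(0,1)$, $s_n/s_{n+1}\to1$ and*

$$s_n\to0,\qquad\sum_n s_n=\infty.\tag{1.3}$$

*Then $x_{n+1}=(I-s_n\mu F)Tx_n$ converges strongly to the solution of the variational inequality for $F$ over $\mathrm{Fix}(T)$.*

Following the averaged mapping approach of Xu [4], Tian and Huang [5] applied this method to (1.1). With $f_\lambda=f+\frac\lambda2\|\cdot\|^2$, their scheme is

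$$\begin{gathered}x_{n+1}=\mathrm{Proj}_C(I-s_n\mu F)T_nx_n,\\ \mathrm{Proj}_C(I-\gamma\nabla f_{\lambda_n})=(1-\theta_n)I+\theta_nT_n,\qquad\theta_n=\frac{2+\gamma(L+\lambda_n)}4.\end{gathered}\tag{1.4}$$

We take $f$ and $F$ to be defined on all of $H$, since $T_n$ need not map $C$ into itself.

**Theorem 1.2** [5, Theorem 3.3] *Let $0<\gamma<2/L$, $0<\mu<2\eta/k^2$ and $s_n\in(0,1)$. Assume (1.3), $\lambda_n=o(s_n)$, $\sum_n|s_{n+1}-s_n|<\infty$ and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$. Then (1.4) converges strongly to $x^*$.*

The sufficient conditions known for methods of this kind fall mainly into two groups.

The first group keeps the step size away from $2/L$. Condition (1.3) alone suffices for Halpern's iteration with an averaged mapping [6, 7], and for viscosity iterations with suitable strongly quasinonexpansive sequences of mappings [8]. This covers step sizes in a compact subinterval of $(0,2/L)$, so the two variation conditions of Theorem 1.2 can be removed by known methods. Vanishing step sizes and resolvent parameters are treated for related schemes in [9, 10].

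The second group uses only nonexpansiveness. It allows the step size $2/L$, but requires $\{s_n\}$ to vary slowly [3, 11, 12]. For general nonexpansive mappings, (1.3) alone is not enough [13]. The endpoint $2/L$ is of interest because, for $C=H$, it is where the sharp residual estimate for Halpern's iteration [14] gives the best bound on the gradient.

In continuous time, Cominetti, Peypouquet and Sorin [15] showed that subdifferentials need less regularity of the Tikhonov parameter than general monotone operators do. In another direction, recent inertial methods combine strong convergence with the rate $o(n^{-2})$, for prescribed parameters and step sizes at most $1/L$ [16, 17]. We do not study rates here.

In this paper, the step size in (1.4) may be any sequence in $(0,2/L]$, and we replace sufficient conditions by a criterion that is necessary and sufficient for convergence on all problems (Theorem 3.4). For the constant step size $2/L$, the criterion asks that even and odd indices carry asymptotically equal shares of $\sum s_n$ (Corollary 3.6). It fails when $\nabla f$ is replaced by a general $(1/L)$-ism mapping (Example 3.8), so it cannot follow from a theorem on general nonexpansive mappings. When $\sum s_n=\infty$ and the regularization is negligible, Theorem 3.5 gives the exact condition for each fixed pair $(C,f)$ with $S\neq C$.

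## 2 Preliminaries

The first three lemmas are standard and can be found in [18].

**Lemma 2.1** *For $x\in H$ and $z\in C$, we have $z=\mathrm{Proj}_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$. If $z=\mathrm{Proj}_Cx$ and $z'=\mathrm{Proj}_Cx'$, then*

$$\|z-z'\|^2\le\|x-x'\|^2-\|(x-z)-(x'-z')\|^2.$$

**Lemma 2.2** *Let $\varphi:H\to\mathbb R$ be convex and differentiable, with nonexpansive gradient. Then, for all $x,y\in H$,*

$$\tfrac12\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac12\|y-x\|^2.$$

*Moreover, $\nabla\varphi$ is $1$-ism, $I-2\nabla\varphi$ is nonexpansive, and $\frac12\|\cdot\|^2-\varphi$ is convex with nonexpansive gradient.*

**Lemma 2.3** (Demiclosedness) *Let $T:C\to C$ be nonexpansive. If $y_n\in C$ converges weakly to $y$ and $\|y_n-Ty_n\|\to0$, then $Ty=y$.*

We use the following conventions.

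- The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence.
- An *interval* is a set of consecutive nonnegative integers. For a finite interval $J$, we put $a(J)=\sum_{j\in J}a_j$.
- A statement holds *for late $J$* if it holds for all finite intervals whose first element is sufficiently large.
- For scalars $a_n$ and $b_n\ge0$, we write $a_n\ll b_n$ if, for each $\varepsilon>0$,
$$|a(J)|\le\varepsilon\big(1+b(J)\big)\quad\text{for late }J.$$

Conditions of the last type are familiar from stochastic approximation [19]. The relation $a_n\ll b_n$ holds if $a_n=o(b_n)$ or if $\sum a_n$ converges, and it is preserved under addition of left-hand sides. If $\{b_n\}$ is bounded, it implies $a_n\to0$.

**Lemma 2.4** *If $c_n\to0$ and $|a_n-(c_{n+1}-c_n)|\le b_n|c_n|$ with $b_n\ge 0$, then $a_n\ll b_n$.*

*Proof* If $J$ starts at $m$, summation gives $|a(J)|\le(2+b(J))\sup_{j\ge m}|c_j|$. □

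The next lemma is a version, for sums over intervals, of a well-known lemma of Xu [20].

**Lemma 2.5** *Let $c>0$, $s_n\in[0,1]$ and $\sum s_n=\infty$. Let $a_n\ge0$ satisfy $a_{n+1}\le(1-cs_n)a_n+q_n$ for large $n$. Suppose that, for each $\varepsilon>0$, we have $q(J)\le\varepsilon(1+s(J))$ for late $J$. Then $a_n\to0$.*

*Proof* Fix $\varepsilon>0$. For large $m$ and all $n\ge m$,

$$a_{n+1}\le a_m+\varepsilon+\sum_{j=m}^ns_j(\varepsilon-ca_j).$$

Since $\sum s_j=\infty$, there are infinitely many $m$ with $a_m<2\varepsilon/c$. For large $n$, use the last such $m\le n$. This gives $a_{n+1}\le2\varepsilon/c+2\varepsilon$. □

## 3 Main results

Fix $L>0$. A *problem* is a quadruple $(H,C,f,F)$ as in Section 1, with $S\ne\emptyset$. We absorb $\mu$ into $F$ and place no restriction on $k$ and $\eta$. Let

$$0<\gamma_n\le\frac2L,\qquad\theta_n\ge\frac{2+\gamma_nL}4,\qquad\lambda_n\ge0,\qquad0\le s_n\le1.\tag{3.1}$$

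Starting from $x_0\in C$, consider the scheme

$$x_{n+1}=\mathrm{Proj}_C(I-s_nF)T_nx_n,\qquad\mathrm{Proj}_C(I-\gamma_n\nabla f_{\lambda_n})=(1-\theta_n)I+\theta_nT_n.\tag{3.2}$$

It contains (1.4) for $\gamma\le 2/L$, the unrelaxed scheme $\theta_n=1$, and all under-relaxed schemes. Put

$$t_n=\frac{\gamma_nL}{\theta_n}\in(0,2],\qquad\beta_n=\frac{\gamma_n\lambda_n}{\theta_n},\qquad\kappa_n=\min\{t_n,2-t_n\}.$$

Let $\nu_n$ be the number of indices $j\le n$ with $t_j>1$, let $\nu_{-1}=0$, and put $\sigma_n=(-1)^{\nu_n}$. Then

$$1-t_n=\sigma_n\sigma_{n-1}(1-\kappa_n).\tag{3.3}$$

Thus, on the parabola $Lx^2/2$, the number $\kappa_n$ measures the damping of the $n$th gradient step, and $\sigma_n$ records the changes of sign. Our conditions are:

- (A1) $\sum_n s_n=\infty$;
- (A2) $\beta_n\ll s_n$;
- (A3) $\sigma_ns_n\ll s_n+\kappa_n$.

Condition (A2) implies $\beta_n\to0$, and (A3) implies $s_n\to0$.

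We shall compare $T_n$ with two unregularized mappings. Write $g=\nabla f/L$ and

$$U_n=(1-\theta_n^{-1})I+\theta_n^{-1}\mathrm{Proj}_C(I-\gamma_n\nabla f),\qquad G=\mathrm{Proj}_C(I-2g),\qquad R(x)=\|x-Gx\|.$$

By Lemmas 2.1 and 2.2, $G$ is nonexpansive and $\mathrm{Fix}(G)=S$. In particular,

$$R(Gx)\le R(x),\qquad|R(x)-R(y)|\le2\|x-y\|.\tag{3.4}$$

**Proposition 3.1** *Assume (3.1), and let $x\in C$ and $p\in S$.*

(a) *$U_n$ is nonexpansive, and $\|U_nx-p\|^2\le\|x-p\|^2-\frac{\kappa_n}{64}R(\mathrm{Proj}_CU_nx)^2$.*

(b) *$\|T_nx-U_nx\|\le\beta_n\|x\|$, $\ \|U_nx-x\|\le t_n\|g(x)\|$ and $\|U_nx-Gx\|\le4(2-t_n)\|g(x)\|$.*

*Proof* We drop the index $n$ and put $\alpha=\gamma L$, $\rho=1/\theta$ and $z=\mathrm{Proj}_C(x-\alpha g(x))$. Then $t=\rho\alpha$, $0<\rho\le4/(2+\alpha)<2$ and $Ux=(1-\rho)x+\rho z$.

(a) Let $z'$ correspond to a second point $x'$. Put $w=(x-z)-(x'-z')$ and $\xi=g(x)-g(x')$. Lemmas 2.1 and 2.2 give the known averagedness estimate (see [21])

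$$\begin{aligned}\|z-z'\|^2&\le\|x-x'-\alpha\xi\|^2-\|w-\alpha\xi\|^2\\&\le\|x-x'\|^2-\|w\|^2+2\alpha\big(\langle\xi,w\rangle-\|\xi\|^2\big)\\&\le\|x-x'\|^2-(1-\alpha/2)\|w\|^2.\end{aligned}$$

We also have

$$\|Ux-Ux'\|^2=(1-\rho)\|x-x'\|^2+\rho\|z-z'\|^2-\rho(1-\rho)\|w\|^2\tag{3.5}$$

and

$$\Big(2-\frac\alpha2-\rho\Big)-\frac\alpha4(2-t)=(2-\alpha)\Big(1-\frac{\rho(2+\alpha)}4\Big)\ge0.\tag{3.6}$$

Hence $\|Ux-Ux'\|^2\le\|x-x'\|^2-\frac14t(2-t)\|w\|^2$, and $U$ is nonexpansive. With $x'=p$ and $D=\|x-p\|^2-\|Ux-p\|^2$, this reads

$$t(2-t)\|x-z\|^2\le4D.\tag{3.7}$$

For $y\in C$, convexity and Lemma 2.2 give $(f(z)-f(y))/L\le\langle g(x),z-y\rangle+\frac12\|x-z\|^2$. Lemma 2.1 gives $\alpha\langle g(x),z-y\rangle\le\langle x-z,z-y\rangle$. Therefore

$$\|z-y\|^2\le\|x-y\|^2-\frac{2\alpha}L\big(f(z)-f(y)\big)-(1-\alpha)\|x-z\|^2.\tag{3.8}$$

Take $y=p$ and put $\Delta=(f(z)-f(p))/L$. By (3.5) and (3.6),

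$$D\ge2t\Delta+\rho(2-\alpha-\rho)\|x-z\|^2\ge2t\Delta-\frac t2\|x-z\|^2.$$

Together with (3.7), this yields

$$t(2-t)\Delta\le2D.\tag{3.9}$$

Next, put $a=z-\mathrm{Proj}_C(z-g(z))$ and $b=z-Gz$. Inequality (3.8), for the step with $\alpha=1$ that starts at $z$ and with $y=z$, gives $\|a\|^2\le2\Delta$. Lemma 2.1 gives $\langle a-g(z),a-b\rangle\le0$ and $\langle b/2-g(z),b-a\rangle\le0$. Adding these, we get $2\|a\|^2+\|b\|^2\le3\|a\|\|b\|$, so $\|b\|\le2\|a\|$. Thus $R(z)^2\le8\Delta$.

Since $\|\mathrm{Proj}_CUx-z\|\le|1-\rho|\|x-z\|\le\|x-z\|$, it follows from (3.4) that

$$R(\mathrm{Proj}_CUx)^2\le16\Delta+8\|x-z\|^2.$$

Now (3.7), (3.9) and $\kappa\le t(2-t)$ prove (a).

(b) The first two estimates follow from the nonexpansiveness of $\mathrm{Proj}_C$ and from $x\in C$. For the third, note that $2-t\ge2(2-\alpha)/(2+\alpha)\ge(2-\alpha)/2$. So both $2-\alpha$ and $|t-\alpha|$ are at most $2(2-t)$, and

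$$\|Ux-Gx\|\le\|Ux-z\|+\|z-Gx\|\le\big(|t-\alpha|+2-\alpha\big)\|g(x)\|\le 4(2-t)\|g(x)\|.\qquad\square$$

The mapping $G$ need not be averaged, and its orbits may oscillate. The next proposition shows that, because $g$ is a gradient, they can only do so with asymptotic period two.

We call the pair $(C,f)$ *resonant* if there are $p\in S$ and $e\ne0$ such that

$$p\pm e\in C,\qquad f(p\pm e)=f(p)+\frac L2\|e\|^2.\tag{3.10}$$

**Proposition 3.2** *The mapping $G$ has the following properties.*

(a) *For $x\in C$, $p\in S$ and $j\ge0$,*
$$\|G^{j+2}x-G^jx\|^2\le\frac{6\|x-p\|^2+24(f(x)-f(p))/L}{j+1}.$$

(b) *For $y\in C$ and $\xi=\|G^2y-y\|$, we have $R\big(\frac{y+Gy}2\big)^2\le\frac12\xi\,(R(y)+\xi)$.*

(c) *If $(C,f)$ is not resonant, then $\mathrm{Fix}(G^2)=S$.*

(d) *If (3.10) holds and $|a|\le1$, then $G(p+ae)=p-ae$ and $U_n(p+ae)=p+(1-t_n)ae$.*

*Proof* Put $A=I-g$ and $W=I-2g-G$, so that $I+G=2A-W$. Lemma 2.2, applied to $\frac12\|\cdot\|^2-f/L$, gives

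$$\frac12\|Ay-Ax\|^2\le\frac12\|y-x\|^2+\langle g(x),y-x\rangle-\frac{f(y)-f(x)}L.\tag{3.11}$$

(a) For $x\in C$ and $y=Gx$, the first two terms on the right of (3.11) have a nonpositive sum, by Lemma 2.1. Hence

$$\|AGx-Ax\|^2\le\frac2L\big(f(x)-f(Gx)\big).\tag{3.12}$$

Since $I-2g$ is nonexpansive, Lemma 2.1 also gives

$$\|Wx-Wp\|^2\le\|x-p\|^2-\|Gx-p\|^2.\tag{3.13}$$

For $y_j=G^jx$, we have

$$y_{j+2}-y_j=2(Ay_{j+1}-Ay_j)-(Wy_{j+1}-Wp)+(Wy_j-Wp).$$

Summing (3.12) and (3.13) along the orbit, we obtain

$$\sum_{j\ge0}\|y_{j+2}-y_j\|^2\le\frac{24}L\big(f(x)-f(p)\big)+6\|x-p\|^2.$$

The terms of this series are nonincreasing, which proves (a).

(b) Let $\bar y=(y+Gy)/2$ and $\ell=R(y)/2$. Then $\|G\bar y-Gy\|\le\ell$ and $\|G\bar y-y\|\le\|G\bar y-G^2y\|+\xi\le\ell+\xi$. By the parallelogram law,

$$R(\bar y)^2\le\tfrac12\ell^2+\tfrac12(\ell+\xi)^2-\ell^2=\ell\xi+\tfrac12\xi^2.$$

(c) Suppose that $G^2y=y\ne Gy$. Put $p=(y+Gy)/2$ and $e=y-p$. By (b), $p\in S$. Since $p\pm e\in C$, the optimality of $p$ gives $\langle g(p),e\rangle=0$. By (3.13), $W(p\pm e)=Wp$, which means $g(p\pm e)=g(p)\pm e$. The two bounds of Lemma 2.2 for $f/L$ then coincide, and (3.10) follows.

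(d) Again $\langle g(p),e\rangle=0$. For $x=p$, the right side of (3.11) is a nonnegative convex function of $y$ that vanishes at $p\pm e$. It therefore vanishes on the whole segment, and $g(p+ae)=g(p)+ae$.

Every point $y$ of the segment satisfies $\langle g(p),z-y\rangle\ge0$ for all $z\in C$. So, for $0<\alpha\le2$, Lemma 2.1 gives

$$\mathrm{Proj}_C(I-\alpha g)(p+ae)=p+(1-\alpha)ae.$$

Both assertions follow. □

The next proposition shows that, when tested against an affine function, the amplitude of the oscillation changes appreciably only a bounded number of times. The bound is uniform over bounded sets of starting points. The proof adapts Opial's argument [22].

**Proposition 3.3** *Let $h:H\to\mathbb R$ be continuous and affine, with $h\le0$ on $S$. Let $E\subset C$ be bounded, and let $\varepsilon>0$.*

(a) *There is $r>0$ such that $h(x)\le\varepsilon$ whenever $x\in E$ and $R(x)\le r$.*

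(b) *There are $N$ and $M$ with the following property. For each $x\in E$, the nonnegative integers can be split into at most $N$ intervals, on each of which*
$$h(G^jx)\le\varepsilon+(-1)^jc$$
*for some constant $c\in[-M,M]$ depending on $x$ and the interval.*

(c) *If $(C,f)$ is not resonant, there is $N\ge 1$ such that $h(G^jx)\le\varepsilon$ for all $x\in E$ and $j\ge N$.*

*Proof* We may assume that $E$ is the intersection of $C$ with a closed ball centered in $S$. Then $E$ is convex and $G(E)\subset E$. Put $M=\sup_E|h|$. Since $f$ is bounded on $E$, Proposition 3.2(a) gives

$$\sup_{x\in E}\|G^{j+2}x-G^jx\|\to0\quad(j\to\infty).\tag{3.14}$$

(a) Otherwise there are $y_i\in E$ with $R(y_i)\to0$ and $h(y_i)>\varepsilon$. By Lemma 2.3, a weak cluster point $y$ lies in $S$. But $h(y)\ge\varepsilon$, a contradiction.

(b) By (3.14), Proposition 3.2(b) and part (a), there is $N_1\ge1$ such that

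$$h(G^jx)+h(G^{j+1}x)\le\varepsilon/2\quad(x\in E,\ j\ge N_1).\tag{3.15}$$

We claim that, for some $N_2\ge N_1$, no $x\in E$ admits indices $N_2\le j_0<\dots<j_{N_2}$ with

$$|h(G^{2j_{i+1}}x)-h(G^{2j_i}x)|>\varepsilon/2\quad(0\le i<N_2).\tag{3.16}$$

Suppose not. For each $m\ge N_1$, choose such a point and such indices with $N_2=m$, and denote the resulting points $G^{2j_i}x$ by $y_i^m$. Along a diagonal subsequence of $m$, we have, for every $i$,

$$y_i^m\rightharpoonup y_i,\qquad\|y_i^m-y_i\|^2\to\ell_i.$$

By (3.14) and Lemma 2.3, $G^2y_i=y_i$. Since $y_{i+1}^m$ is the image of $y_i^m$ under a power of $G^2$, we get $\|y_{i+1}^m-y_i\|\le\|y_i^m-y_i\|$. In the limit,

$$\ell_{i+1}+\|y_{i+1}-y_i\|^2\le\ell_i.$$

Hence $y_{i+1}-y_i\to0$. This contradicts $|h(y_{i+1})-h(y_i)|\ge\varepsilon/2$ and proves the claim.

Now fix $x\in E$. Put $j_0=N_2$, and let $j_{i+1}$ be the first index after $j_i$ for which the inequality in (3.16) holds, or $\infty$ if there is none. By the claim, at most $N_2$ of these indices are finite.

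On the interval $[2j_i,2j_{i+1})$, take $c=h(G^{2j_i}x)$. At its even indices, $|h(G^jx)-c|\le\varepsilon/2$. At its odd indices, (3.15) then gives $h(G^jx)\le\varepsilon-c$. Each $j<2N_2$ forms an interval by itself, with $c=(-1)^jh(G^jx)$. So $N=3N_2$ works.

(c) Otherwise there are $y_i\in E$ and $j_i\to\infty$ with $h(G^{j_i}y_i)>\varepsilon$. By (3.14), Lemma 2.3 and Proposition 3.2(c), a weak cluster point of $\{G^{j_i}y_i\}$ lies in $S$. This contradicts $h\le0$ on $S$. □

For the main theorem, define two real sequences by $u_0=v_0=0$ and

$$u_{n+1}=(1-s_n)(1-t_n-\beta_n)u_n+s_n,\qquad v_{n+1}=(1-s_n)(1-\beta_n)v_n+s_n.\tag{3.17}$$

They are the iterates (3.2) for $H=C=\mathbb R$ and $Fx=x-1$, with $f(x)=Lx^2/2$ and $f=0$, respectively.

**Theorem 3.4** *Let the parameters satisfy (3.1). The following statements are equivalent.*

(i) *For every problem and every $x_0\in C$, the sequence (3.2) converges strongly to the solution $x^*$ of (1.2).*

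(ii) *$\sum_n s_n=\infty$, $u_n\to0$ and $v_n\to1$.*

(iii) *Conditions (A1), (A2) and (A3) hold.*

*Proof* **Step 1. The limits $u_n\to0$ and $v_n\to1$ imply (A2) and (A3).** We have

$$(1-v_{n+1})-(1-v_n)=(1-s_n)\beta_nv_n-s_n(1-v_n).$$

By Lemma 2.4, $(1-s_n)\beta_nv_n\ll s_n$. In particular, $(1-s_n)\beta_n\to0$. The coefficient of $u_n$ in (3.17) is therefore bounded, and $u_n\to0$ forces $s_n\to0$. Hence $(1-s_n)v_n\to1$, and (A2) follows.

Put $c_n=\sigma_{n-1}u_n$. By (3.3),

$$c_{n+1}=(1-s_n)(1-\kappa_n)c_n-\sigma_n(1-s_n)\beta_nu_n+\sigma_ns_n.\tag{3.18}$$

Lemma 2.4 gives $\sigma_ns_n\ll s_n+\kappa_n+\beta_n$. Since $\beta(J)\le1+s(J)$ for late $J$, we obtain (A3). Thus (ii) implies (iii).

**Step 2. (i) implies (ii).** The two limits are special cases of (i). By Step 1, $\beta_n\to0$, so $P=\prod_n\max\{1,|1-\beta_n|\}$ is finite. Take $H=C=\mathbb R$, $f=0$, $x_0=0$ and $Fx=c(x-1)$ with $0<c\le1$. Then

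$$x_{n+1}=(1-cs_n)(1-\beta_n)x_n+cs_n,$$

so $|x_n|\le cP\sum_js_j$. If $\sum_j s_j$ were finite, a small $c$ would prevent convergence to $x^*=1$.

It remains to prove that (iii) implies (i). Steps 3 and 4 use only (A1), (A2) and $s_n\to0$.

**Step 3. Boundedness and basic estimates.** We consider only $n$ so large that $s_n\le\eta/k^2$, $\eta s_n\le1/2$ and $\beta_n\le1$. Then

$$\|(I-s_nF)x-(I-s_nF)y\|^2\le(1-\eta s_n)\|x-y\|^2.\tag{3.19}$$

Put $d_n=\|x_n-x^*\|$ and $K_0=\|x^*\|+\|Fx^*\|$. By (3.19) and Proposition 3.1,

$$d_{n+1}\le(1-\eta s_n/2+\beta_n)d_n+K_0(s_n+\beta_n).$$

Choose $K_1>0$ with $K_0\le K_1\min\{1,\eta/4\}$. If $d_n<K_1$, then $d_{n+1}\le4K_1$. If $d_n\ge K_1$, then $d_{n+1}\le\exp(2\beta_n-\eta s_n/4)d_n$. By (A2), the product of these exponential factors over any late interval is at most $\exp(\eta/4)$. Hence $\{x_n\}$ is bounded.

Put

$$h(x)=\langle Fx^*,x^*-x\rangle,\qquad D_n=d_n^2-\|U_nx_n-x^*\|^2\ge0,\qquad\pi_n=s_n+\kappa_n+\beta_n.$$

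By (1.2), $h\le0$ on $S$. Lemma 2.1 and (3.19) give

$$\begin{aligned}d_{n+1}^2&\le\langle(I-s_nF)T_nx_n-x^*,x_{n+1}-x^*\rangle\\&\le\tfrac12(1-\eta s_n)\|T_nx_n-x^*\|^2+\tfrac12d_{n+1}^2+s_nh(x_{n+1}).\end{aligned}$$

By boundedness and Proposition 3.1(b), there is therefore $K\ge1$ such that

$$d_{n+1}^2\le(1-\eta s_n)d_n^2+q_n+K\beta_n,\qquad q_n:=2s_nh(x_{n+1})-\tfrac12D_n,\tag{3.20}$$

and

$$\|x_{n+1}-\mathrm{Proj}_CU_nx_n\|\le K(s_n+\beta_n),\qquad\|x_{n+1}-G^{\nu_n-\nu_{n-1}}x_n\|\le K\pi_n.\tag{3.21}$$

For the last estimate, compare $U_nx_n$ with $x_n$ when $t_n\le1$, and with $Gx_n$ when $t_n>1$. Both of these points lie in $C$. Since $G$ is nonexpansive, iteration gives

$$\|x_{j+1}-G^{\nu_j-\nu_i}x_{i+1}\|\le K(\pi_{i+1}+\dots+\pi_j)\quad(i\le j).\tag{3.22}$$

**Step 4. Blocks.** Fix $\varepsilon\in(0,1)$. Apply Proposition 3.3 to $h$ and $E=\{x_n:n\ge0\}$, obtaining $r$, $N$ and $M$. Choose $\delta\in(0,1]$ with $8K\delta\le r$ and $K\delta\|Fx^*\|\le\varepsilon$.

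Call an index $l$ *bad* if $R(x_{l+1})>r$. Given $m\le n$, we cover the bad indices of $[m,n]$ by disjoint blocks, working backwards. Let $l$ be the largest bad index. Let $i$ be the largest index in $[m,l]$ with $\pi_i+\dots+\pi_l\ge\delta$, or $i=m$ if there is none. Take $[i,l]$ as a block, and repeat on $[m,i-1]$ until no bad index remains.

Every block $J=[i,l]$ satisfies $\pi_{i+1}+\dots+\pi_l<\delta$, and hence $\pi(J)\le4$. All blocks except possibly one satisfy $\pi(J)\ge\delta$. An index $j\in[m,n]$ outside the blocks is not bad, so

$$q_j\le2\varepsilon s_j.\tag{3.23}$$

Let $j$ belong to a block $J=[i,l]$. By (3.4) and (3.22),

$$r<R(x_{l+1})\le R(x_{j+1})+2K\delta,$$

so $R(x_{j+1})\ge3r/4$. For large $m$, the first estimate in (3.21) gives $R(\mathrm{Proj}_CU_jx_j)\ge r/2$. Proposition 3.1(a) now shows that

$$\tfrac12D(J)\ge c_0\kappa(J),\qquad c_0=r^2/512.\tag{3.24}$$

Moreover, by (3.22),

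$$h(x_{j+1})\le\varepsilon+h(G^{\nu_j-\nu_i}x_{i+1})\quad(j\in J).\tag{3.25}$$

**Step 5. Cancellation within a block.** We show that there are numbers $\zeta_m\to0$, independent of $n$, such that every block satisfies

$$\sum_{j\in J}s_jh(x_{j+1})\le2\varepsilon s(J)+\zeta_m.\tag{3.26}$$

The map $j\mapsto\nu_j-\nu_i$ is nondecreasing. By (3.25) and Proposition 3.3(b), $J$ therefore splits into at most $N$ intervals $J'$, on each of which

$$h(x_{j+1})\le2\varepsilon+\sigma_jc_{J'},\qquad|c_{J'}|\le M.$$

By (A3), there are $\omega_m\to0$ such that

$$\Big|\sum_{j\in J'}\sigma_js_j\Big|\le\omega_m\big(1+\pi(J')\big)\le5\omega_m.$$

This proves (3.26) with $\zeta_m=5NM\omega_m$.

**Step 6. Conclusion.** By (3.24) and (3.26), every block satisfies

$$q(J)\le4\varepsilon s(J)+2\zeta_m-c_0\kappa(J).$$

Take $m$ so large that $2\zeta_m\le\delta\min\{\varepsilon,c_0\}$. If $\pi(J)\ge\delta$, then $2\zeta_m\le\varepsilon s(J)+c_0\kappa(J)+\beta(J)$, and so $q(J)\le5\varepsilon s(J)+\beta(J)$. The one possible remaining block satisfies $q(J)\le4\varepsilon s(J)+\varepsilon$.

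Adding these estimates and (3.23), and using (A2), we get

$$\sum_{j=m}^n(q_j+K\beta_j)\le\varepsilon+5\varepsilon\sum_{j=m}^ns_j+(K+1)\sum_{j=m}^n\beta_j\le6\varepsilon\Big(1+\sum_{j=m}^ns_j\Big)$$

for large $m$ and all $n\ge m$. Lemma 2.5, applied to (3.20), gives $d_n\to0$. □

Theorem 3.4 concerns all problems at once. The next theorem shows that, for a fixed pair $(C,f)$, resonance decides whether (A3) is needed.

**Theorem 3.5** *Assume (3.1), (A1) and (A2). Fix $H$, $C$ and $f$ with $\emptyset\neq S\ne C$. The sequence (3.2) converges strongly to $x^*$ for every Lipschitzian, strongly monotone $F$ and every $x_0\in C$ if and only if*

(a) *condition (A3) holds, when $(C,f)$ is resonant;*

(b) *$s_n\ll t_n$, when $(C,f)$ is not resonant.*

*The sufficiency assertions also hold when $S=C$.*

*Proof* (a) Sufficiency is contained in Theorem 3.4. For necessity, take $p$ and $e$ from (3.10), $Fx=x-(p+e)$ and $x_0=p$. Let $\tilde x_n$ be generated in the same way, with $U_n$ in place of $T_n$. By Proposition 3.2(d), $\tilde x_n=p+a_ne$, where

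$$a_0=0,\qquad a_{n+1}=(1-s_n)(1-t_n)a_n+s_n\in[-1,1].$$

By Proposition 3.1,

$$\|x_{n+1}-\tilde x_{n+1}\|\le(1-s_n)\|x_n-\tilde x_n\|+\beta_n\|x_n\|.$$

Since $x_n\to x^*$, Lemma 2.5 gives $\tilde x_n\to x^*\in S$. By Proposition 3.2(d), the only point of the segment that lies in $S$ is $p$. So $a_n\to0$. The computation (3.18), with $a_n$ in place of $u_n$ and without the term in $\beta_n$, gives (A3).

(b) Suppose that $s_n\ll t_n$. Then $s_n\to0$, so only Step 5 of the preceding proof has to be replaced. Take $N$ from Proposition 3.3(c). In a block $J=[i,l]$, consider the initial interval $J'=\{j\in J:\nu_j-\nu_i<N\}$.

At most $N$ indices of $J'$ either equal $i$ or satisfy $t_j>1$. At the other indices $t_j=\kappa_j$, and these values have sum less than $\delta$. Hence $t(J')\le2N+1$, and $s(J')\to0$ uniformly over the blocks as $m\to\infty$. On $J\setminus J'$, (3.25) gives $h(x_{j+1})\le2\varepsilon$. Since $\{h(x_j)\}$ is bounded, (3.26) follows.

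For necessity, choose $y\in C\setminus S$ and $Fx=\mu(x-y)$ with $\mu>0$. Then $x^*=\mathrm{Proj}_Sy$ for every $\mu$, and $\ell=\|y-x^*\|>0$. For $\mu=1$, Proposition 3.1 gives

$$\|x_{n+1}-((1-s_n)x^*+s_ny)\|\le\|T_nx_n-x^*\|\to0.$$

Hence $s_n\to0$.

Now let $\mu$ be arbitrary. Put $\ell_n=\|x_n-y\|$, so that $\ell_n\to\ell$, and put $K=1+\|g(x^*)\|+\|x^*\|$. For large $n$, we have $\mu s_n\le1$ and

$$\ell_{n+1}\le(1-\mu s_n)\|T_nx_n-y\|\le\ell_n-\frac{\mu\ell}2s_n+K(t_n+\beta_n).$$

Summing and using $\beta(J)\le1+s(J)$, we obtain

$$\Big(\frac{\mu\ell}2-K\Big)s(J)\le2K\big(1+t(J)\big)\quad\text{for late }J.$$

Since $K$ does not depend on $\mu$, and $\mu$ can be arbitrarily large, $s_n\ll t_n$. □

For the original scheme, we can now account for every constant step size.

**Corollary 3.6** *Let $\gamma>0$, $\mu>0$, $s_n\in(0,1)$ and $\lambda_n\ge0$. The scheme (1.4) converges strongly to $x^*$ for every problem and every $x_0\in C$ if and only if $\sum_n s_n=\infty$, $\lambda_n\ll s_n$, and one of the following holds:*

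(a) *$\gamma<2/L$ and $s_n\to0$;*

(b) *$\gamma=2/L$ and $(-1)^ns_n\ll s_n$.*

*Proof* Here $\beta_n=4\gamma\lambda_n/(2+\gamma L+\gamma\lambda_n)$. Each of (A2) and $\lambda_n\ll s_n$ implies $\lambda_n\to0$, so the two are equivalent.

Assume that they hold. If $\gamma<2/L$, then $\kappa_n$ has a positive limit, so (A3) is equivalent to $s_n\to0$. If $\gamma=2/L$, then $t_n>1$ and $\kappa_n=\beta_n/2$ for large $n$, so (A3) is equivalent to $(-1)^ns_n\ll s_n$. Theorem 3.4 thus settles the case $\gamma\le2/L$.

Suppose that $\gamma>2/L$ and that the scheme always converges. The proof of $s_n\to0$ in Step 1 needs only that $\{t_n\}$ is bounded, so it still applies. But $t_n+\beta_n\ge4\gamma L/(2+\gamma L)>2$. The coefficient of $u_n$ in (3.17) therefore never vanishes, and its modulus eventually exceeds one. Two orbits with different starting points cannot both tend to zero, a contradiction. □

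**Remark 3.7** Condition (A3) clearly holds if $s_n=o(\kappa_n)$. It also holds if $s_n=o(t_n)$ and $|s_{n+1}-s_n|\ll s_n$. Indeed,

$$2\sigma_ns_n=(\sigma_n+\sigma_{n-1})s_n+(\sigma_ns_{n+1}-\sigma_{n-1}s_n)+\sigma_n(s_n-s_{n+1}).$$

The first term vanishes unless $t_n=\kappa_n$, and the second telescopes. In particular, the constant $\gamma$ in Theorem 1.2 can be replaced by any sequence in $[\gamma_{\min},2/L]$ with $\gamma_{\min}>0$, however irregular.

**Example 3.8** The gradient structure is essential. Let $\gamma_n=2/L$, $\theta_n=1$ and $\lambda_n=0$. Put $s_n=1/(n+2)$ if $3$ divides $n$, and $s_n=1/(n+2)^2$ otherwise. The series $\sum s_n$ diverges and $\sum(-1)^ns_n$ converges, so (3.2) converges on every problem.

Now let $H=C=\mathbb R^2$, identified with $\mathbb C$, and let $\omega=\exp(2\pi\mathrm i/3)$. Replace $\nabla f$ by $x\mapsto\frac L2(1-\omega)x$, which is $(1/L)$-ism and vanishes only at $0$. For $Fx=x-1$, the scheme becomes

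$$x_{n+1}=(1-s_n)\omega x_n+s_n.$$

If $x_n\to0$, then Lemma 2.4 with $c_n=\omega^{-n}x_n$ gives $\omega^{-n}s_n\ll s_n$. Since $s_n-\omega^{-n}s_n$ is summable, we would have $s_n\ll s_n$. This contradicts $\sum s_n=\infty$.

**Example 3.9** The bound $2/L$ in Theorem 3.4 cannot be raised. Let $\bar\gamma>2/L$ and $\bar t=4\bar\gamma L/(2+\bar\gamma L)>2$. Choose $c\in(2/\bar t,1)$ and $N$ with $(c\bar t-1)^N(1-c)>1$. Let $\lambda_n=0$, $s_n=1/(n+2)$ and $\theta_n=(2+\gamma_nL)/4$. Repeat periodically $N$ steps of size $\bar\gamma$ followed by one step of size $2/(3L)$.

Since $t_n=1$ once in each period, $u_n\to0$. Also $v_n\to1$, so (ii) holds. But for $f(x)=cLx^2/2$ and $Fx=x-1$ on $\mathbb R$, the distance between two orbits with different starting points tends to infinity. So (i) fails.

## 4 Application

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $B:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [23] asks for a point with

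$$x\in C,\qquad Bx\in Q.\tag{4.1}$$

When (4.1) is solvable, its solutions are the minimizers over $C$ of $f(x)=\frac12\operatorname{dist}(Bx,Q)^2$. The gradient $\nabla f=B^*(I-\mathrm{Proj}_Q)B$ is $L$-Lipschitzian with $L=\|B\|^2$. Gradient projection for this function is Byrne's CQ algorithm, which converges weakly for a constant step size in $(0,2/\|B\|^2)$ [24]. The scheme (3.2) takes the form

$$\begin{aligned}z_n&=\mathrm{Proj}_C\big(x_n-\gamma_n(B^*(I-\mathrm{Proj}_Q)Bx_n+\lambda_nx_n)\big),\\x_{n+1}&=\mathrm{Proj}_C(I-s_nF)\big(x_n+\theta_n^{-1}(z_n-x_n)\big).\end{aligned}\tag{4.2}$$

**Theorem 4.1** *Suppose that (4.1) is solvable and that $F:H_1\to H_1$ is Lipschitzian and strongly monotone. Assume (3.1) with $L=\|B\|^2$, together with (A1) and (A2). For every $x_0\in C$, the sequence (4.2) converges strongly to the solution of (4.1) determined by (1.2) in each of the following cases:*

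(a) *condition (A3) holds;*

(b) *$s_n\ll t_n$, and either $Q$ lies in no closed hyperplane or $B$ does not attain its norm.*

*Proof* Case (a) follows from Theorem 3.4. For (b), by Theorem 3.5 it suffices to show that $(C,f)$ is not resonant.

Suppose that (3.10) holds. Since $Bp\in Q$,

$$\|B\|\|e\|=\operatorname{dist}(Bp\pm Be,Q)\le\|Be\|\le\|B\|\|e\|.$$

So $B$ attains its norm, $Be\ne0$ and $\mathrm{Proj}_Q(Bp\pm Be)=Bp$. By Lemma 2.1, $\langle Be,y-Bp\rangle=0$ for all $y\in Q$. Hence $Q$ lies in a closed hyperplane. This contradicts both alternatives in (b). □

For example, if (4.1) is solvable and $Q$ has an interior point, then (4.2) with $\gamma_n=2/\|B\|^2$, $\theta_n=1$ and $\lambda_n=0$ converges strongly for every sequence $s_n\in[0,1]$ that satisfies (1.3).

## References

1. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Butnariu, D, Censor, Y, Reich, S (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. Elsevier (2001)
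2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Xu, HK, Kim, TH: Convergence of hybrid steepest-descent methods for variational inequalities. J. Optim. Theory Appl. **119**, 185-201 (2003)
4. Xu, HK: Averaged mappings and the gradient-projection algorithm. J. Optim. Theory Appl. **150**, 360-378 (2011)
5. Tian, M, Huang, LH: Iterative methods for constrained convex minimization problem in Hilbert spaces. Fixed Point Theory Appl. (2013)
6. Chidume, CE, Chidume, CO: Iterative approximation of fixed points of nonexpansive mappings. J. Math. Anal. Appl. **318**, 288-295 (2006)
7. Suzuki, T: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99-106 (2007)
8. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
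9. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
10. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
11. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
12. Boţ, RI, Csetnek, ER, Meier, D: Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. Optim. Methods Softw. **34**, 489-514 (2019)
13. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602-613 (2009)
14. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
15. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753-3763 (2008)
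16. Shehu, Y: Strong hierarchical selection for inertial forward-backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
17. Li, HL, He, X, Xiao, YB: Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930 (2026)
18. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
19. Wang, IJ, Chong, EKP, Kulkarni, SR: Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. Adv. Appl. Probab. **28**, 784-801 (1996)
20. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
21. Combettes, PL, Yamada, I: Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl. **425**, 55-70 (2015)
22. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
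23. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
24. Byrne, C: A unified treatment of some iterative algorithms in signal processing and image reconstruction. Inverse Probl. **20**, 103-120 (2004)
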